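# Robust Integer Programs with Small Circuits: Smoothed Proximity and Exact Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Sim reduce a 0-1 program with budgeted cost uncertainty to linearly many deterministic programs. For variables in $\{0,\dots,U\}$, the exact reduction of Goetzmann, Stiller and Telha solves pseudopolynomially many deterministic programs with piecewise linear terms. We show that this number becomes polynomial when the data of the uncertain rows are slightly perturbed at random. The certain constraints and the budgets remain adversarial. Our bounds are polynomial in the dimensions, in $\log U$, in the inverse $\phi$ of the noise size, and in a bound $\kappa$ on the entries of the certain constraint matrix and of its circuits. Non-zero deviations are assumed to be at least $1/\phi$.

If only the cost is uncertain, the bound holds in expectation. Perturbed cost robust totally unimodular programs and $b$-matching problems can therefore be solved exactly in expected polynomial time. For a fixed number of uncertain constraints, we prove that with probability $1-\delta$ the integer and fractional optima are at polynomial distance, where the polynomial also depends on $1/\delta$. This bounds the number of deterministic programs, and it yields a polynomial time algorithm that solves perturbed robust knapsack problems exactly with probability $1-\delta$.

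Without perturbation, the cost robust problem is NP-hard over a box with budget one. Under the Strong Exponential Time Hypothesis, the linear dependence on $U$ is essentially optimal.

## 1 Introduction

The coefficients of an integer program are often estimates, and a plan that is optimal for the estimates can be poor when a few of them are wrong. Budgeted uncertainty [4,5] guards against this. Each coefficient has a nominal value and a possible deviation. A solution is judged by the worst outcome in which at most $\Gamma$ coefficients of a row deviate.

Suppose, for example, that a carrier routes a million containers and that the prices on a few links may rise. The deterministic flow problem can be solved in time polynomial in the logarithm of the number of containers. One would like the same for the robust problem. For yes-or-no decisions, Bertsimas and Sim [4] proved a general result of this kind:

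- A cost robust problem with $n$ binary variables can be solved exactly by solving $n+1$ deterministic problems.

Each deterministic problem corresponds to one value of a dual variable, which we call the *threshold*. Goetzmann, Stiller and Telha [13] carried the reduction over to general integer variables and to a fixed number of uncertain constraints. Their deterministic problems, the *modified problems*, have separable piecewise linear terms. Their exact reduction is pseudopolynomial, because each threshold has up to $n(U+1)$ relevant values when the variables range over $\{0,\dots,U\}$. We ask when polynomially many modified problems suffice.

**Our Contribution:** We use smoothed analysis [22]. An adversary chooses the instance, and then the nominal coefficients, non-zero deviations and right-hand sides of the uncertain rows receive independent noise of size about $1/\phi$. Non-zero deviations are at least $1/\phi$. The certain constraints $Ax\le b$ and the budgets are not perturbed. The parameter $\kappa$ bounds the entries of $A$ and of its circuits, and equals 1 for totally unimodular matrices. Below, "polynomial" refers to the dimensions, $\kappa$, $\phi$ and $\log U$.

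- The cost robust problem is solved exactly with an *expected* polynomial number of modified problems (Theorem 4). For totally unimodular programs and $b$-matchings this gives expected polynomial time (Corollary 9).
- For a fixed number of uncertain constraints, with probability $1-\delta$ all integer and fractional optima lie in a set whose diameter is polynomial, now also in $1/\delta$ (Theorem 11). Polynomially many modified problems then suffice (Corollary 12).
- Knapsack problems with uncertain profits and a fixed number of uncertain constraints are solved exactly, with probability $1-\delta$, in time that is polynomial in the same sense (Theorem 17).
- Without perturbation, the cost robust problem is NP-hard over a box with $\Gamma=1$. Under the Strong Exponential Time Hypothesis (SETH), it cannot be solved in time $U^{1-\varepsilon}$ times a polynomial in the input length (Theorem 10).

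Unless P = NP, the last result refutes the worst-case polynomial bound for totally unimodular programs stated as Theorem 10 in the preprint of [13]. Corollary 9 recovers that bound in the smoothed model.

The main step is to show that the continuous relaxation has a sharp minimum. We re-parametrize one nominal cost and one deviation by the optimal threshold and a dual price. The Jacobian contains the square of the quantity that measures ill-conditioning, so ill-conditioned optima are rare. The range of the variables enters this calculation only through $\int d\theta/\theta$.

With uncertain constraints, we do not prove a bound in expectation, and the degrees of our polynomials grow quickly with the number of such constraints. We also leave open whether the dependence on $\kappa$ is necessary.

**Related Work:** The closest work is [13], whose modified problem is our oracle. The binary reduction has been refined and extended in [1,18], and pruning thresholds by bounds is an established practical technique [6]. For the worst-case complexity of robust integer flows and robust integer programs, see [7,19].

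Beier and Vöcking [3] showed that pseudopolynomial algorithms for linear binary problems yield smoothed polynomial ones. Röglin and Vöcking [20] extended this to integer programs, with bounds that are polynomial in the range of the variables. Such bounds do not help here, since a polynomial range already gives polynomially many thresholds. We know of no earlier smoothed bound for budgeted robust integer programs that is polynomial in $\log U$.

Our Lemmas 7 and 16 are isolation arguments in the tradition of [17,3,20]. Isolation for flows with large capacities appears in [12], and smoothed sharpness over 0-1 polytopes in [11]. Changes of variables are central to [22] as well. Worst-case proximity bounds, such as [8] or the bound for totally unimodular systems with few extra rows in [2], depend on the size of the integer coefficients. For our uncertain rows they are exponential in the number of bits.

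Our lower bound is close to the NP-hardness of the mixing set with arbitrary capacities, due to Eisenbrand and Rothvoß [9]. It uses the encoding of satisfiability by residues from [23].

**Structure of the paper.** Section 2 gives the model and the algorithm and analyzes uncertain costs. Section 2.1 treats totally unimodular programs. Section 3 proves proximity with uncertain constraints, and Section 3.1 applies it to knapsack problems. Two proofs are in the appendix.

## 2 Uncertainty in the Costs

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. Unless marked otherwise, norms, distances and diameters refer to $\|\cdot\|_\infty$. For $d,x\ge0$, let $T_\Gamma(d,x)$ be the sum of the $\Gamma$ largest products $d_jx_j$. As in [4,13],

$$T_\Gamma(d,x)=\min_{\theta\in\mathbb R}\Big\{\Gamma\theta+\sum_j(d_jx_j-\theta)^+\Big\},\tag{2.1}$$

and the minimum is attained at the $\Gamma$-th largest product, the *threshold of $x$*. We state the definitions with $k$ uncertain constraints, so that they also serve in Section 3.

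**Definition 1 (Robust Integer Program).** *Let $A\in\mathbb Z^{m\times n}$ have $\pm e_1,\dots,\pm e_n$ among its rows, and let $b\in\mathbb Z^m$. Suppose that $P=\{x:Ax\le b\}\subseteq[0,U]^n$ with $U\ge2$, and that $X=P\cap\mathbb Z^n\neq\emptyset$. For $i=0,\dots,k$, let $c_i\in[-1,1]^n$, $d_i\in[0,1]^n$, $\Gamma_i\in[n]$ and*

$$f_i(x)=c_i^{\mathrm T}x+T_{\Gamma_i}(d_i,x).$$

*For $r_1,\dots,r_k\in[-3nU,3nU]$, the* robust integer program *is*

$$\mathrm{OPT}=\min\{f_0(x):x\in X,\ f_i(x)\le r_i\ \ \forall i\in[k]\}.\tag{2.2}$$

*Its* relaxation *has $P$ in place of $X$. The value of the relaxation is denoted by* LP.

The normalization can be achieved by scaling each uncertain row. Every $f_i$ is $2n$-Lipschitz, and by (2.1) the relaxation is a linear program. Infeasible problems have value $\infty$.

**Definition 2 (Modified Problem [13]).** *Put $f_i(x,\theta)=c_i^{\mathrm T}x+\Gamma_i\theta+\sum_j(d_{ij}x_j-\theta)^+$. The* modified problem *for thresholds $\theta_0,\dots,\theta_k$ is*

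$$\min\{f_0(x,\theta_0):x\in X,\ f_i(x,\theta_i)\le r_i\ \ \forall i\in[k]\}.$$

*An* oracle call *solves one such problem.*

The *circuit bound* $\kappa$ is the least integer with two properties. All entries of $A$ are at most $\kappa$ in absolute value, and the kernel of any $n-1$ linearly independent rows of $A$ is spanned by an integer vector of norm at most $\kappa$.

**Definition 3 (Smoothed Instance).** *Let $\phi\ge2$. A random variable is* $\phi$-smooth *if it has a density whose total variation on $\mathbb R$ is at most $\phi$. In a* $\phi$-smoothed instance*, the data $A,b,\Gamma_i$ and the positions with $d_{ij}=0$ are fixed arbitrarily. All $c_{ij}$, all $r_i$ and the remaining $d_{ij}$ are independent and $\phi$-smooth, and these $d_{ij}$ lie in $[1/\phi,1]$.*

For example, the uniform distribution on any interval of length $2/\phi$ is $\phi$-smooth. A $\phi$-smooth density is bounded by $\phi$. Moreover, shifting a vector of independent $\phi$-smooth variables by $w$ changes the probability of any event by at most $\phi\|w\|_1/2$.

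---

**Algorithm 1: Threshold search in level sets**

1. Solve the relaxation. If it is infeasible, report this. Otherwise set $\eta=1$.
2. Let $S_\eta$ be the set of feasible points of the relaxation with $f_0(x)\le\mathrm{LP}+\eta$. Compute the range $I_j$ of each $x_j$ on $S_\eta$ by linear programming.
3. Call the oracle for every untried threshold vector with $\theta_i\in\{d_{ij}z:j\in[n],\ z\in I_j\cap\mathbb Z\}$ for all $i$.
4. If the best point found has $f_0(x)\le\mathrm{LP}+\eta$, return it. Otherwise, if $\eta\ge3nU$, report infeasibility. Otherwise double $\eta$ and go to step 2.

---

**Theorem 4.** *On a $\phi$-smoothed instance with $k=0$, Algorithm 1 returns an optimal solution, and its expected number of oracle calls is*

$$\mathcal O\big(m\,n^9\kappa^4\phi^4\log^2(n\kappa\phi U)\big).$$

*The same holds for the instance obtained by rounding the entries of $c_0$ and $d_0$, within the ranges of Definition 1, with errors of at most $1/(nU)$.*

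We have not optimized the exponents. The proof needs four lemmas, of which the first two are deterministic.

**Lemma 5.** *Algorithm 1 is correct on every instance. Its final value of $\eta$ is at most $\max\{1,2(\mathrm{OPT}-\mathrm{LP})\}$, and it makes at most $\big(n(1+\operatorname{diam}S_\eta)\big)^{k+1}$ oracle calls.*

*Proof.* Since $f_i(x)\le f_i(x,\theta)$, the oracle returns only feasible points of (2.2). Suppose that $\mathrm{OPT}\le\mathrm{LP}+\eta$. Then an optimal solution lies in $S_\eta$, so its thresholds are tried, and that call returns a point of cost OPT. If $\mathrm{OPT}>\mathrm{LP}+\eta$, no point passes the test in step 4. For $\eta\ge3nU$ this happens only if (2.2) is infeasible. The bound on the calls follows because the sets $S_\eta$ are nested. □

**Lemma 6.** *(a) If $B$ consists of $n$ linearly independent rows of $A$, then $\|B^{-1}w\|\le n\kappa\|w\|$ for all $w$.*

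*(b) Every $x\in P$ is within distance $n\kappa$ of $X$.*

*Proof.* (a) Column $i$ of $B^{-1}$ equals $v/(B_iv)$, where $v$ is an integer vector of norm at most $\kappa$ that spans the kernel of the other rows. The denominator is a non-zero integer.

(b) This is the argument of [8]. Take $z\in X$. Consider the pointed cone of all $v$ with $A_iv\ge0$ if $A_i(z-x)\ge0$, and $A_iv\le0$ otherwise. By Carathéodory's theorem, $z-x=\sum_{t\le n}\alpha_tv_t$ with $\alpha_t\ge0$ and integer vectors $v_t$ in this cone of norm at most $\kappa$. Put $z'=z-\sum_t\lfloor\alpha_t\rfloor v_t$. Each $A_iz'$ lies between $A_ix$ and $A_iz$, so $z'\in X$. Also $\|z'-x\|\le n\kappa$. □

Consider minimizing a convex piecewise linear function $F$ over a polytope, and let $x^*$ be a minimizer. The *sharpness* of this problem is the supremum $\sigma$ of all $t$ such that $F(x)-F(x^*)\ge t\|x-x^*\|$ for all feasible $x$. By convexity, it suffices to check this inequality near $x^*$.

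**Lemma 7.** *Let $F(x)=c^{\mathrm T}x+g(x)$ on a fixed non-empty polytope, where $g$ is fixed, convex and piecewise linear, and $c$ has independent $\phi$-smooth entries. Let $t>0$.*

*(a) Almost surely the minimizer $x^*$ is unique.*

*(b) Fix $w$ and $\beta$. Except with probability $\phi t\|w\|_1$, either $w^{\mathrm T}x^*\ne\beta$, or $F(x)-F(x^*)\ge t|w^{\mathrm T}x-\beta|$ for all feasible $x$.*

*(c) Fix a family $\mathcal H$ of hyperplanes whose normals are rows of $A$. The probability that $x^*$ is a vertex of the arrangement $\mathcal H$ and $\sigma<t$ is at most $|\mathcal H|\phi n^2\kappa^2t$.*

*Proof.* (a) The optimal value is concave in $c$, hence differentiable almost everywhere, and every minimizer is a supergradient.

(b) Write $x(c)$ for the minimizer. Comparing objective values gives $w^{\mathrm T}x(c-tw)\ge w^{\mathrm T}x(c)$. So the event $w^{\mathrm T}x(c)>\beta$ is contained in the event $w^{\mathrm T}x(c-tw)>\beta$, and their probabilities differ by at most $\phi t\|w\|_1/2$. Outside their difference, $w^{\mathrm T}x(c)=\beta$ implies $w^{\mathrm T}x(c-tw)=\beta$. In that case every feasible $x$ satisfies

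$$F(x)-t(w^{\mathrm T}x-\beta)\ge F(x(c-tw))\ge F(x^*).$$

Repeat the argument with $(-w,-\beta)$.

(c) Apply (b) with $n\kappa t$ to each hyperplane, using $\|w\|_1\le n\kappa$. Outside the exceptional events, a vertex $x^*$ determined by rows $B$ satisfies $F(x)-F(x^*)\ge n\kappa t\|B(x-x^*)\|\ge t\|x-x^*\|$, by Lemma 6(a). □

Lemma 7(c) handles problems with fixed thresholds. It does not directly handle the relaxation, whose optimum is also determined by equations $d_jx_j=d_lx_l$. These may be almost dependent on the tight rows of $A$. The next lemma reduces a free threshold to a fixed one. For later use we state it for

$$\min_{x\in P}F(x),\qquad F(x)=c^{\mathrm T}x+G(x)+\omega\,T_\Gamma(d,x).$$

Here $P\subseteq[0,U]^n$ is any non-empty polytope, $G$ is a fixed convex piecewise linear function, and $\omega>0$ is fixed. The vectors $c,d$ are as in Definition 3, except that $c\in[-C,C]^n$. Let $x^*$ be the minimizer, $\theta^*$ its threshold, and $\sigma$ the sharpness.

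For an index $j$ with $d_j\neq0$, put

$$H_j(x,\theta)=\sum_{l\ne j}c_lx_l+G(x)+\omega\Big(\Gamma\theta+\sum_{l\ne j}(d_lx_l-\theta)^+\Big).$$

The *reduced problem* $\Pi_j(\theta,p)$ is to minimize $H_j(x,\theta)+px_j$ over $x\in P$.

Fix a polyhedral subdivision $\mathcal S$ of $P$ on whose cells $G$ is affine. If $G=0$, take the faces of $P$. Cutting $\mathcal S\times\mathbb R$ by the hyperplanes $d_lx_l=\theta$, $l\ne j$, gives a subdivision on whose cells $H_j$ is affine. An *edge* is a one-dimensional cell of it on which $\theta$ is not constant. We parametrize an edge as $(x(\theta),\theta)$, write $(v,1)$ for its direction, and write $\lambda$ for the derivative of $H_j$ along it. Every cell sufficiently close to an inner point of an edge contains that edge. Hence:

> **(T)** Near an inner point of an edge, a small translation by $\tau(v,1)$ preserves $P\times\mathbb R$ and adds $\tau\lambda$ to $H_j$.

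Call $(\theta,p)$ *admissible for $j$* if the following conditions hold:

- $\Pi_j(\theta,p)$ has a unique minimizer $x$, the point $(x,\theta)$ is an inner point of an edge, and $0<\theta\le x_j$.
- The numbers $\mu=\lambda+pv_j$ and $D=1-\theta v_j/x_j$ satisfy $0\le\mu\le\omega$ and $0<|D|\le n$.

In this case let $\rho$ be the sharpness of $\Pi_j(\theta,p)$, and put $\bar\mu=\min\{\mu,\omega-\mu\}$. For given $j,\theta,p$, none of these objects depends on $c_j$ or $d_j$.

**Lemma 8.** *(a) Almost surely, if $\theta^*>0$, there are $j^*$ and $p^*\in[-C,C+\omega]$ such that $(\theta^*,p^*)$ is admissible for $j^*$, the reduced problem has minimizer $x^*$, and*

$$\frac1\sigma\le\frac1\rho+\frac{\|v\|}{|D|}\Big(\frac1\rho+\frac1{\bar\mu}\Big).\tag{2.3}$$

*The second summand is read as zero if $v=0$.*

*(b) Let $\Psi(j,\theta,p)\ge0$ be measurable and vanish unless $(\theta,p)$ is admissible for $j$. It may depend on all random numbers except $c_j$ and $d_j$. Then*

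$$\mathbb E\big[\Psi(j^*,\theta^*,p^*)\,\mathbf 1_{\theta^*>0}\big]\le\phi^2\sum_j\int_0^U\!\!\int_{-C}^{C+\omega}\mathbb E\big[D^2\,\Psi(j,\theta,p)\big]\,dp\,\frac{d\theta}{\theta}.\tag{2.4}$$

*(c) At every admissible pair, $\|v\|\le2\omega n/\rho$. For fixed $j,\theta,p$ and $t>0$, the probability that $(\theta,p)$ is admissible with $v\ne0$ and $\bar\mu\le t$ is at most $2n\phi t$.*

*Proof.* **Choosing the index.** Let $K$ be the direction space of the cell of $\mathcal S$ that contains $x^*$ in its relative interior. Put $J=\{l:d_lx_l^*=\theta^*\}$ and $a=(1/d_l)_{l\in J}$. If $w\in K$ has the same value $d_lw_l$ for all $l\in J$, then $F$ is affine on a short segment through $x^*$ in direction $w$. Uniqueness of $x^*$ forces $w=0$. So the coordinate projection $K\to\mathbb R^J$ is injective, and its image does not contain $a$.

If the image had codimension at least two, the projected cell would span a proper linear subspace of $\mathbb R^J$ containing $\theta^*a$. There are finitely many such subspaces, and they do not depend on $d$, so this has probability zero. The image is therefore a hyperplane $\gamma^\perp$ with $\gamma^{\mathrm T}a\ne0$.

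Let $j=j^*$ be the first index in $J$ that maximizes $|\gamma_j|a_j$. Since $\gamma_j\ne0$, the projection $K\to\mathbb R^{J\setminus\{j\}}$ is bijective. Thus $(x^*,\theta^*)$ is an inner point of an edge, with $v\in K$ and $v_l=a_l$ for $l\in J\setminus\{j\}$. From $\sum_{l\in J}\gamma_lv_l=0$ we obtain

$$D=1-d_jv_j=\frac{\gamma^{\mathrm T}a}{\gamma_ja_j},\qquad\text{so that}\quad0<|D|\le n.$$

By (2.1), the point $(x^*,\theta^*)$ minimizes $H_j+c_jx_j+\omega(d_jx_j-\theta)^+$ over $P\times\mathbb R$. By duality, it also minimizes $H_j+c_jx_j+\mu(d_jx_j-\theta)$ for some $\mu\in[0,\omega]$. Put $p^*=c_j+\mu d_j$. Then $x^*$ solves $\Pi_j(\theta^*,p^*)$, and stationarity along the edge gives $\mu=\lambda+p^*v_j$.

**Changing variables.** Fix $j$ and all random numbers except $c_j,d_j$. We have shown that if $j^*=j$, then $(d_j,c_j)$ is the image of $(\theta^*,p^*)$ under the map

$$(\theta,p)\longmapsto\Big(\frac{\theta}{x_j(\theta)},\ \ p-(\lambda+pv_j)\frac{\theta}{x_j(\theta)}\Big)$$

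belonging to one of finitely many edges. Its Jacobian matrix is triangular, with diagonal entries $D/x_j(\theta)$ and $D$. At admissible pairs, its determinant is therefore at most $D^2/\theta$.

By Lemma 7(a) and Fubini's theorem, almost surely the pairs $(\theta,p)$ whose reduced problem has several minimizers form a null set. Its images under these maps are null as well. So $(\theta^*,p^*)$ is almost surely admissible. An admissible pair determines its edge, and $(d_j,c_j)$ has density at most $\phi^2$. The change of variables formula, summed over the edges and over $j$, gives (2.4).

**Sharpness.** Let $x\in P$ be close to $x^*$. Its threshold $\theta$ is then close to $\theta^*$. Put $x'=x-(\theta-\theta^*)v$ and $\Delta=F(x)-F(x^*)$. Since $\omega u^+\ge\mu u+\bar\mu|u|$ for all real $u$,

$$F(x)\ge H_j(x,\theta)+p^*x_j-\mu\theta+\bar\mu\,|d_jx_j-\theta|.$$

By (T) we have $x'\in P$. As $\mu=\lambda+p^*v_j$, the first three terms have the same sum at $(x,\theta)$ as at $(x',\theta^*)$. At $(x^*,\theta^*)$ their sum is $F(x^*)$. Hence

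$$\Delta\ge\rho\|x'-x^*\|+\bar\mu\,|d_jx_j-\theta|.$$

Furthermore, $d_jx_j-\theta=d_j(x_j'-x_j^*)-D(\theta-\theta^*)$. This gives $|\theta-\theta^*|\le(\Delta/\rho+\Delta/\bar\mu)/|D|$. Now (2.3) follows from $\|x-x^*\|\le\|x'-x^*\|+\|v\|\,|\theta-\theta^*|$.

**Part (c).** Let $(\theta,p)$ be admissible. For $\theta'$ near $\theta$, property (T) shows that $x(\theta')$ is a local, hence global, minimizer of $\Pi_j(\theta',p)$. The objectives for $\theta$ and $\theta'$ differ by at most $\omega n|\theta'-\theta|$ everywhere. So $\rho\|x(\theta')-x(\theta)\|\le2\omega n|\theta'-\theta|$, which is the first claim.

The optimal value $\Phi(\theta')$ of $\Pi_j(\theta',p)$ satisfies $\Phi'(\theta)=\mu$. If $v\ne0$, the edge lies in a hyperplane $d_lx_l=\theta$ with $l\ne j$ and $d_l\ne0$, since otherwise it would lie over a vertex of $\mathcal S$. Near $\theta$ we then have $\Phi(\theta')=c_l\theta'/d_l+\Phi_l(\theta')$, where

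$$\Phi_l(\theta')=\min\{H_j(x,\theta')+px_j-c_lx_l:\ x\in P,\ x_l=\theta'/d_l\}$$

does not depend on $c_l$. Thus $\mu=c_l/d_l+\Phi_l'(\theta)$. Given the other random numbers, $\bar\mu\le t$ confines $c_l$ to two intervals of length at most $t$. A union bound over $l$ finishes the proof. □

*Proof of Theorem 4.* Apply Lemma 8 with $F=f_0$, $G=0$ and $\omega=C=1$. Put $\Lambda=2m\phi n^2\kappa^2(1+\ln U)$. By integration, any random $Z\ge0$ with $\Pr[Z<t]\le2m\phi n^2\kappa^2t$ for all $t>0$ satisfies $\mathbb E\min\{1/Z,U\}\le\Lambda$. We first bound $\mathbb E\min\{1/\sigma,U\}$.

Suppose $\theta^*=0$. On the smallest face of $P$ containing $x^*$, the zero coordinates of $x^*$ stay zero. So $f_0$ is affine on this face near $x^*$, and by uniqueness $x^*$ is a vertex of $P$. By Lemma 7(c), this case contributes at most $\Lambda$.

Suppose $\theta^*>0$. Every edge is described by a system $Bx=\beta+\theta\alpha$. Here $B$ consists of $n$ independent rows of $A$, the vector $\beta$ is integral, and each entry of $\alpha$ is zero or some $1/d_l$. Lemma 6(a) gives $\|v\|\le n\kappa\phi$. For $j=j^*$, the number

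$$Dx_j^*=x_j^*-\theta^*v_j=(B^{-1}\beta)_j$$

is a non-zero integer multiple of $1/\det B$. Since $|D|\le n$, $x_j^*\le\phi\theta^*$ and $|\det B|\le(n\kappa)^n$, it follows that $\theta^*\ge\theta_{\min}:=1/(n\phi(n\kappa)^n)$.

For admissible pairs with $\theta\ge\theta_{\min}$, let $\Psi$ be the minimum of $U$ and the right-hand side of (2.3). Let $\Psi=0$ elsewhere. As $|D|\le n\le n\kappa\phi$, the factor $D^2$ absorbs the denominator $|D|$:

$$D^2\Psi\le n^2\kappa\phi\,\big(2\min\{1/\rho,U\}+\mathbf 1_{v\ne0}\min\{1/\bar\mu,U\}\big).$$

Fix $j$, $\theta$ and the deviations, and draw $p$ uniformly from $[-1,2]$. The reduced problem then has $\phi$-smooth costs. Its unique minimizer is a vertex of the arrangement formed by the hyperplanes of $P$ and the hyperplanes $x_l=\theta/d_l$, at most $2m$ in all. By Lemmas 7(c) and 8(c), each of the two truncated terms has expectation at most $\Lambda$ on the admissible event. Inequality (2.4) now yields

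$$\mathbb E\min\{1/\sigma,U\}\le\Lambda+9n^3\kappa\phi^3\Lambda\ln(U/\theta_{\min}).$$

By Lemma 6(b), $\mathrm{OPT}-\mathrm{LP}\le2n^2\kappa$, so the algorithm ends with $\eta\le4n^2\kappa$. This holds for the rounded instance too. Rounding changes $f_0$ by at most 2 on $P$, so the rounded level set is contained in the unrounded set $S_{\eta+4}$. In both cases Lemma 5 bounds the number of calls by

$$n\big(1+2(\eta+4)\min\{1/\sigma,U\}\big).$$

Taking expectations proves the theorem. □

### 2.1 Problems with Totally Unimodular Constraints

Theorem 4 gives an expected polynomial time algorithm whenever $\kappa$ is polynomially bounded and the modified problem is tractable.

**Corollary 9.** *Consider $\phi$-smoothed instances with $k=0$, rounded to $L\ge\log_2(nU)$ binary places. Suppose that $A$ is totally unimodular, or that $X$ is the set of capacitated $b$-matchings of a graph. Then an optimal solution can be found in expected time polynomial in $\phi$ and the encoding length.*

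*Proof.* If $A$ is totally unimodular, then $\kappa=1$, and separable convex functions can be minimized over $X$ in polynomial time [14]; see also [13, Lemma 8].

For $b$-matchings, let $A$ consist of the degree constraints and the bounds. Circuits of a matrix with entries in $\{0,1\}$ and at most two ones per column can be scaled to have entries in $\{0,\pm1,\pm2\}$ [10]. Hence $\kappa\le2$. On the integers, each term of the modified objective is convex with at most three slopes. Replacing each edge by three parallel edges gives a linear capacitated $b$-matching problem, which is solvable in polynomial time [21].

Besides the oracle calls, Algorithm 1 solves only $\mathcal O(n\log(nU))$ linear programs. □

Some assumption on the costs is needed, even for the simplest totally unimodular systems. Recall that SETH [15] says that for every $\varepsilon>0$ there is a clause width $w$ for which satisfiability on $\nu$ variables cannot be decided in time $\mathcal O(2^{(1-\varepsilon)\nu})$.

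**Theorem 10.** *For rational data, problem (2.2) is NP-hard even if $k=0$, $\Gamma_0=1$ and $P$ is a box. Assuming SETH, there is no $\varepsilon>0$ for which this case can be solved in time $U^{1-\varepsilon}$ times a polynomial in the encoding length.*

The proof is in the appendix. Trying all $n(U+1)$ thresholds gives the matching upper bound.

*Remark.* The polynomial algorithm in the preprint of [13] is a binary search. It rests on Lemma 9 there, which asserts that the optimal value of the modified problem is convex in the threshold. This fails for $X=\{0,1\}$, $c=-1$, $d=2$ and $\Gamma=1$: the values at $\theta=0,1,2$ are $0,1,1$.

## 3 Uncertainty in Few Constraints

Now let $k$ be any fixed number. For $s\in\mathbb R$, let $V(s)$ be the value of (2.2) with every $r_i$ replaced by $r_i+s$. The set

$$W=\{x\in P:\ f_0(x)\le V(-1)+1,\ \ f_i(x)\le r_i+1\ \ \forall i\in[k]\}$$

contains all optimal solutions of (2.2) and of its relaxation.

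**Theorem 11 (Smoothed Proximity).** *For every fixed $k$ there is a polynomial $R=R(n,m,\kappa,\phi,\log U,1/\delta)$ such that, for every $\delta\in(0,1)$, a $\phi$-smoothed instance has the following properties with probability at least $1-\delta$:*

- *The set $W$ has diameter at most $R$.*
- *The relaxation with right-hand sides $r_i+1$ is infeasible or has sharpness at least $1/R$.*

**Corollary 12.** *In the setting of Theorem 11, Algorithm 1 always solves (2.2) exactly. With probability at least $1-\delta$, it makes at most $(n(2R+1))^{k+1}$ oracle calls.*

*Proof.* For the final $\eta$, Lemma 5 gives $S_{\eta/2}\subseteq W$. Shrinking $S_\eta$ by a factor of two towards an optimum of the relaxation maps it into $S_{\eta/2}$. So $\operatorname{diam}S_\eta\le2R$. □

To prove Theorem 11, we move the constraints into the objective one at a time, and then fix the thresholds one at a time. The following class of continuous programs is closed under both steps. Fix $\zeta\in(0,1]$, and call a point *separated* if none of its coordinates lies in $(0,\zeta)$.

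**Definition 13 ($(h,q,N)$-Program).** *An $(h,q,N)$-program minimizes*

$$F(x)=c^{\mathrm T}x+\sum_j\psi_j(x_j)+\sum_{i=1}^h\omega_iT_{\Gamma_i}(d_i,x)$$

*over $P=\{x:Ax\le b\}\subseteq[0,U]^n$, subject to $q$ uncertain constraints of the form used in (2.2). The vector $b$ may be real. The weights $\omega_i\in(0,N]$ are fixed. Each $\psi_j$ is a fixed convex piecewise linear function with at most $N$ bends and slopes in $[0,N]$. The random numbers are independent and as in Definition 3, except that $c\in[-N,N]^n$ and the right-hand sides need not be bounded. Finally, $n,m,\kappa,\phi,\ln(U/\zeta)\le N$.*

Let $x^*$ be the minimizer, which is almost surely unique. A *multiplier* of a constraint $g(x)\le r$ is a number $y\ge0$ such that $F(x)+y(g(x)-r)\ge F(x^*)$ for all $x\in P$ that satisfy the other constraints.

**Lemma 14.** *For all $h,q\ge0$ there is a polynomial $R_{h,q}$ with the following property. For every $(h,q,N)$-program and every $\delta\in(0,1)$, except with probability $\delta$, if the program has a separated minimizer, then its sharpness is at least $1/R_{h,q}(N,1/\delta)$ and each uncertain constraint has a multiplier of at most $R_{h,q}(N,1/\delta)$.*

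*Proof.* We first treat $q=0$ by induction on $h$, and then use induction on $q$, for all $h$. In this proof, polynomials are in $N$ and $1/\delta$ and may depend on $h$ and $q$.

**The case $h=q=0$.** The unique minimizer is a vertex of the arrangement given by the rows of $A$ and the bends of the $\psi_j$. This arrangement has at most $m+nN$ hyperplanes, so Lemma 7(c) applies.

**The case $h>0$, $q=0$.** Condition on $d_1,\dots,d_{h-1}$. Use the setting of Lemma 8 with $d=d_h$, $\omega=\omega_h$ and $C=N$. For $t\in(0,1)$, to be chosen below, put $R'=R_{h-1,0}(2N,1/t)$.

Suppose $\theta^*=0$. Obtain $F_0$ from $F$ by replacing $T_{\Gamma_h}(d,x)$ with $d^{\mathrm T}x$. Fewer than $\Gamma_h$ products $d_lx_l^*$ are positive, so on $P$

$$0\le F_0(x)-F(x)\le N\sum_{l:\,x_l^*=0}x_l.$$

Hence $x^*$ also minimizes $F_0$. Given $d$, minimizing $F_0$ is an $(h-1,0,2N)$-program. Apply the induction hypothesis to it, and apply Lemma 7(b) to $F$ and each hyperplane $x_l=0$. Except with probability $t+n\phi t$, a separated $x^*$ satisfies

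$$\|x-x^*\|/R'\le F_0(x)-F_0(x^*)\le(1+nN/t)\,(F(x)-F(x^*))\qquad\forall x\in P.$$

Suppose $\theta^*>0$ and $x^*$ is separated. Then $\theta^*\ge\zeta/\phi$. Call an admissible pair *bad* if at least one of the following holds:

- $|D|<t$;
- $v\ne0$ and $\bar\mu\le t$;
- the reduced problem has a separated minimizer and $\rho<1/R'$.

Fix $j$ and $\theta$, and draw $p$ uniformly from $[-N,2N]$. Given $d$, the reduced problem is an $(h-1,0,2N)$-program, up to an additive constant. By Lemma 8(c) and the induction hypothesis,

$$\mathbb E[D^2\mathbf 1_{\mathrm{bad}}]\le t^2+2n^3\phi t+n^2t\le4N^4t.$$

By (2.4), the probability that $\theta^*\ge\zeta/\phi$ and $(\theta^*,p^*)$ is bad is at most

$$\phi^2n\cdot\ln(U\phi/\zeta)\cdot3N\cdot4N^4t\le24N^9t.$$

If the pair is not bad, then $\|v\|\le2N^2R'$ by Lemma 8(c), and (2.3) bounds $1/\sigma$ by a polynomial in $N$, $R'$ and $1/t$. The choice $t=\delta/(26N^9)$ completes this case.

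**The case $q>0$.** Pick any uncertain constraint, say $g(x)=a^{\mathrm T}x+T_\Gamma(d,x)\le r$. Let $Q$ be the set of points of $P$ that satisfy the others. We bound the sharpness and the multiplier of this constraint, with failure probability $\delta/q$. A union bound then finishes the proof.

If $g(x^*)<r$, then $x^*$ minimizes $F$ over $Q$, and 0 is a multiplier. The sharpness bound follows from the induction hypothesis, with failure probability $\delta/(2q)$.

Suppose $g(x^*)=r$. Subdivide $Q$ so that $F$ and $g$ are affine on each cell, in a way that does not depend on $c,a,r$. Since $r$ has a density, almost surely $x^*$ is not a vertex of the subdivision. By uniqueness, the cell with $x^*$ in its relative interior has no direction along which $g$ is constant. So this cell is a segment on which $g$ is not constant.

For each segment of the subdivision, fix a coordinate $j$ in which its direction is largest in absolute value. Parametrize the segment as $x(z)$ with $x_j(z)=z$. Its direction $v$ then has $v_j=\|v\|=1$. Along the segment,

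$$g(x(z))=Dz+\beta,\qquad D=a_j+\alpha,\qquad \frac{d}{dz}F(x(z))=c_j+\gamma,$$

where $\alpha,\beta,\gamma$ do not depend on $a_j,c_j$. Let $x^*=x(z^*)$. We have $z^*>0$, because $x^*$ is an inner point and $x\ge0$ on $Q$. If $x^*$ is separated, then $z^*\in[\zeta,U]$.

A multiplier $y$ exists by duality, and stationarity gives $c_j+\gamma+yD=0$. The function $g$ is $2n$-Lipschitz, and $F$ is $L$-Lipschitz with $L=(h+2)N^2$. Therefore

$$|D|\le\min\{2n,L/y\}.\tag{3.1}$$

Fix $j$ and all random numbers except $a_j,c_j$. If the optimal segment has chosen coordinate $j$, then $(a_j,c_j)$ is the image of $(z^*,y)$ under the map

$$(z,y)\longmapsto(D-\alpha,\ -\gamma-yD),\qquad D=(r-\beta)/z,$$

belonging to this segment. Its Jacobian determinant is $D^2/z$.

Let $\Pi_j'(z,y)$ be the problem of minimizing $F+yg$ over $Q\cap\{x_j=z\}$, and let $\rho$ be its sharpness. The point $x^*$ solves $\Pi_j'(z^*,y)$. Up to an additive constant, $\Pi_j'(z,y)$ does not depend on $a_j,c_j$. For fixed $z$, $y>0$ and $a$, it is an $(h+1,q-1,N+y)$-program with cost vector $c+ya$.

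As in Lemma 8, we may discard the null set of pairs $(z,y)$ with several minimizers. Every remaining pair determines at most one segment, namely the one with the minimizer as an inner point. Set $D=0$ unless this segment exists, has chosen coordinate $j$, and satisfies (3.1). Let $\mathcal E$ be any condition on $j,z,y$ and the random numbers other than $a_j,c_j$. The change of variables gives

$$\Pr[g(x^*)=r,\ x^*\text{ separated},\ \mathcal E\text{ holds at the optimum}]\le\phi^2\sum_j\int_\zeta^U\!\!\int_0^\infty\mathbb E[D^2\mathbf 1_{\mathcal E}]\,dy\,\frac{dz}z.$$

We use $\phi^2n\ln(U/\zeta)\le N^4$, inequality (3.1) and the induction hypothesis. For $0<t<1<Y$ and $R''=R_{h+1,q-1}(N+Y,1/t)$, they give the following bounds.

| Condition $\mathcal E$ | Probability at most |
|---|---|
| $y>Y$ | $N^4L^2/Y$ |
| $y<t$ | $4N^6t$ |
| $y\le Y$ and $\lvert D\rvert<t$ | $N^4Yt^2$ |
| $t\le y\le Y$, the minimizer of $\Pi'_j(z,y)$ is separated, and $\rho<1/R''$ | $4N^6Yt$ |

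Choose first $Y$ and then $1/t$ polynomially large, so that the four bounds sum to at most $\delta/(2q)$. Outside these events the multiplier is at most $Y$.

It remains to bound the sharpness. Let $x$ be feasible and close to $x^*$. Put $x'=x-(x_j-z^*)v$ and $\Delta=F(x)-F(x^*)$. As in (T), we have $x'\in Q$ and

$$(F+yg)(x)=(F+yg)(x'),\qquad g(x)=g(x')+D(x_j-z^*).$$

The first identity gives $\Delta\ge\rho\|x'-x^*\|+y(r-g(x))$. The second gives $|D|\,|x_j-z^*|\le r-g(x)+2n\|x'-x^*\|$. Therefore

$$\frac1\sigma\le\frac1\rho+\frac1{|D|}\Big(\frac1y+\frac{2n}\rho\Big),$$

which is polynomially bounded outside the four events. □

Separation is a mild requirement, since $\zeta$ may be exponentially small.

**Lemma 15.** *Take a $\phi$-smoothed instance with $k$ fixed, and minimize one of the $f_i$ over $P$ subject to some of the other uncertain constraints, with right-hand sides shifted by fixed integers. For every $\delta\in(0,1)$ there is a $\zeta$, with $\ln(1/\zeta)$ polynomial in $n$, $m$ and $\log(\kappa\phi/\delta)$, such that this problem has a non-separated minimizer with probability at most $\delta$.*

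*Proof.* Write the problem as a linear program in non-negative variables $x,\theta_i,w_{ij}$, using the rows $d_{ij}x_j-\theta_i\le w_{ij}$. Let $\nu$ be the number of rows plus the number of columns of the constraint matrix augmented by the right-hand side. Each of the at most $e=(k+1)(2n+1)$ random numbers occurs in at most one entry. So every subdeterminant is a multilinear polynomial in these numbers with integer coefficients.

A non-zero polynomial $\pi$ of this kind satisfies $\Pr[|\pi|<\varepsilon^e]\le2e\phi\varepsilon$ for $\varepsilon\le1$. This follows by induction on $e$: write $\pi=\pi_1\xi+\pi_0$ with $\pi_1\ne0$, and note that $|\pi_1|\ge\varepsilon^{e-1}$ and $|\pi|<\varepsilon^e$ confine $\xi$ to an interval of length $2\varepsilon$.

Take $\varepsilon=\delta/(2^{\nu+1}e\phi)$, and apply a union bound over the at most $2^\nu$ subdeterminants. The unique minimizer is the $x$-part of a vertex. By Cramer's rule, each of its non-zero coordinates is at least $\zeta=\varepsilon^e/(\nu(n+\kappa))^\nu$. □

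*Proof of Theorem 11.* Put $\tau=2n^2\kappa+2$. For $a,t\in\{0,\dots,k\}$, let $\mathcal L(a,t)$ be the problem of minimizing $f_a$ over $P$ subject to

$$f_i(x)\le r_i+1-\tau\quad(1\le i\le t,\ i\ne a),\qquad f_i(x)\le r_i+1\quad(t<i\le k,\ i\ne a).$$

Apply Lemmas 14 and 15 to these $(k+1)^2$ problems. With probability at least $1-\delta$, each feasible one has sharpness at least $1/R_0$ and multipliers at most $R_0$, for a polynomial $R_0\ge1$. Assume this event. If $\mathcal L(a,t)$ is feasible, then relaxing its constraints one at a time shows that

$$\operatorname{val}\mathcal L(a,t)\le\operatorname{val}\mathcal L(a,0)+k\tau R_0.\tag{3.2}$$

If $\mathcal L(0,0)$ is infeasible, then $W$ is empty. Otherwise there are two cases.

Suppose $\mathcal L(0,k)$ is feasible. Move its minimizer to a point of $X$ by Lemma 6(b). Each $f_i$ changes by at most $\tau-2$, so the new point satisfies $f_i\le r_i-1$ for all $i\in[k]$. By (3.2), every $x\in W$ has $f_0(x)\le\operatorname{val}\mathcal L(0,0)+k\tau R_0+\tau$. In this case put $a=0$.

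Otherwise, let $a\ge1$ be least such that $\mathcal L(0,a)$ is infeasible. Then $\mathcal L(a,a-1)$ is feasible and has value greater than $r_a+1-\tau$. By (3.2), every $x\in W$ has $f_a(x)\le r_a+1\le\operatorname{val}\mathcal L(a,0)+k\tau R_0+\tau$.

In both cases, every point of $W$ is feasible for $\mathcal L(a,0)$ and within $k\tau R_0+\tau$ of its optimal value. Sharpness gives $\operatorname{diam}W\le R:=2R_0(k\tau R_0+\tau)$. The second assertion is the sharpness bound for $\mathcal L(0,0)$. □

### 3.1 Robust Knapsack Problems

With uncertain constraints, the modified problem is itself NP-hard, even if $P$ is a box. Proximity lets us replace the exact oracle by a dynamic program on rounded numbers. For this we need the integer optimum to be isolated by a margin that depends on $U$ only through $\log U$.

**Lemma 16.** *Let $k$ be fixed and $\delta\in(0,1)$. There is an $\varepsilon\in(0,1/2]$, with $1/\varepsilon$ polynomial in $n,m,\kappa,\phi,\log U$ and $1/\delta$, such that a $\phi$-smoothed instance satisfies one of the following with probability at least $1-\delta$:*

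- *$V(\varepsilon)=\infty$.*
- *Some $\hat x\in X$ has $f_i(\hat x)\le r_i-\varepsilon$ for all $i\in[k]$, and every other $x\in X$ with $f_i(x)\le r_i+\varepsilon$ for all $i\in[k]$ has $f_0(x)>f_0(\hat x)+\varepsilon$.*

The proof is in the appendix.

**Theorem 17.** *Let $k$ be fixed and let $P$ be a box. There is an algorithm that, given $\phi$ and $\delta$, reads polynomially many leading bits of a $\phi$-smoothed instance and runs in time polynomial in $n,\phi,\log U$ and $1/\delta$. With probability at least $1-\delta$, it returns an optimal solution of the unrounded instance or correctly reports infeasibility.*

*Proof.* Here $m=2n$ and $\kappa=1$. Take $R$ from Theorem 11 and $\varepsilon$ from Lemma 16, each for $\delta/2$, and assume both events. Round the data so that each $r_i$, and each $f_i$ on $P$, changes by at most $\varepsilon/4$. Mark rounded quantities by a tilde.

The algorithm solves the rounded relaxation and reports infeasibility if it has no solution. Otherwise, let $Y$ be the set of points of $X$ within distance $R$ of the solution $\tilde x$. For each threshold vector with $\theta_i\in\{\tilde d_{ij}x_j:x\in Y,\ j\in[n]\}$, it proceeds as follows.

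Each $\tilde f_i(\cdot,\theta_i)$ is a sum of univariate terms. After subtracting their values at a corner of $Y$, these terms are at most $4R$ in absolute value on $Y$. Round them down to multiples of $\varepsilon/(2n)$. The partial sums of all $k+1$ functions then take $\mathcal O(n^2R/\varepsilon)^{k+1}$ joint values. Dynamic programming over the variables therefore solves this rounded-down modified problem on $Y$ in polynomial time.

Among all points obtained, the algorithm returns one that minimizes $\tilde f_0$. If there are none, it reports infeasibility.

Every point obtained satisfies $\tilde f_i(x)\le\tilde r_i+\varepsilon/2$, and hence $f_i(x)\le r_i+\varepsilon$, for all $i\in[k]$. So the answer is correct if $V(\varepsilon)=\infty$.

Otherwise the point $\hat x$ of Lemma 16 is optimal, and it is feasible for the rounded instance. It follows that $f_0(\tilde x)\le f_0(\hat x)+\varepsilon/2$ and $f_i(\tilde x)\le r_i+\varepsilon/2$. Thus $\tilde x,\hat x\in W$, and so $\hat x\in Y$. For the thresholds of $\hat x$ in the rounded instance, the dynamic program finds a point with $\tilde f_0\le\tilde f_0(\hat x)+\varepsilon/2$. The returned point therefore has $f_0\le f_0(\hat x)+\varepsilon$, and it must be $\hat x$. □

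*Remark.* Theorem 17 covers the Unbounded Knapsack Problem with uncertain profits and uncertain weights, provided the instance is $\phi$-smoothed and the nominal weights are at least $1/\phi$. Take $c_0$ to be the negated profits and $U=\lceil\phi\bar r\rceil$, where $\bar r\ge1$ bounds the capacity. The running time is polynomial in $\log\bar r$. The exact worst-case algorithm in [13, Section 3.1] is pseudopolynomial in the capacity.

## Appendix

### A Lower Bound for Boxes

*Proof of Theorem 10.* Take a formula with $\nu$ variables and distinct clauses of width at most $w$, where $w$ is fixed and $\nu$ is large. Split the variables into $\lceil\nu/B\rceil$ blocks of size at most $B=\lceil2\log_2\nu\rceil$. Give each block its own prime in $[2^B,2^{B+1}]$. The prime number theorem supplies enough primes, and trial division finds them in polynomial time. Their product is $M\le2^{\nu+o(\nu)}$.

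An integer $t$ encodes an assignment: each block reads the low-order bits of the residue of $t$ modulo its prime. By the Chinese Remainder Theorem, every assignment is encoded by some $t\in[0,M]$. Each clause is false on a union of residue classes modulo a product of at most $w$ of the primes.

List all these classes, say $H\ge1$ of them, with moduli at most $\bar q$. Both $H$ and $\bar q$ are $\nu^{\mathcal O(w)}$. Let $\mathrm{viol}(t)$ be the number of listed classes that contain $t$. The formula is satisfiable if and only if $\mathrm{viol}$ has a zero, and then it has one in $[0,M]$.

For integers $t$, the indicator of $t\equiv a\pmod q$ is $\lfloor(t-a)/q\rfloor-\lfloor(t-a-1)/q\rfloor$. By Hermite's identity $\sum_{s=0}^{q-1}\lfloor(u+s)/q\rfloor=u$, this equals

$$t-a+1-\sum_{s=1}^{q-1}\Big\lfloor\frac{t-a+s}q\Big\rfloor-\Big\lfloor\frac{t-a+q-1}q\Big\rfloor.$$

Sum over the list and reduce the shifts modulo $q$. This gives, in polynomial time, a representation

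$$\mathrm{viol}(t)=Ht+C_0-\sum_{j=1}^{n'}\Big\lfloor\frac{t+s_j}{q_j}\Big\rfloor,$$

where $n'\le H\bar q$, each $q_j$ divides $M$, $2\le q_j\le\bar q$, and $0\le s_j<q_j$.

A robust objective has no shifts, so we produce them by a large offset. Put $\Theta=2H\bar qM$, $d_0=\Theta$ and $d_j=q_j\Theta/(\Theta+s_j)$. Consider the problem

$$\min\Big\{H\max_{0\le j\le n'}d_jx_j-\sum_{j=1}^{n'}x_j:\ \ x_0=1,\ \ 0\le x_j\le\Big\lfloor\frac{\Theta+M}{d_j}\Big\rfloor\ \ \forall j\in[n'],\ \ x\text{ integral}\Big\}.$$

After scaling the objective, this is an instance of (2.2) over a box, with $k=0$ and $\Gamma_0=1$. Its encoding length is $\nu^{\mathcal O(w)}$. Since $d_j\ge1$, we may take $U=\Theta+M\le2^{\nu+o(\nu)}$.

The maximum always lies in $[\Theta,\Theta+M]$. So the optimal value is the minimum, over real $t\in[0,M]$, of

$$E(t)=H(\Theta+t)-\sum_{j=1}^{n'}\Big\lfloor\frac{\Theta+t}{d_j}\Big\rfloor.$$

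Here

$$\frac{\Theta+t}{d_j}=\frac\Theta{q_j}+\frac{t+s_j+ts_j/\Theta}{q_j},\qquad0\le\frac{ts_j}\Theta\le\frac1{2H},$$

and $\Theta/q_j$ is an integer. Put $C_1=H\Theta-\sum_j\Theta/q_j-C_0$. For integral $t$ we get $E(t)=C_1+\mathrm{viol}(t)$. For real $t$ and $t'=\lfloor t+1/(2H)\rfloor$ we get $E(t)\ge C_1+\mathrm{viol}(t')-1/2$.

The optimal value is thus at most $C_1$ if the formula is satisfiable, and at least $C_1+1/2$ otherwise. Taking $w=3$ proves NP-hardness [16]. An algorithm as in the second assertion would decide satisfiability in time $2^{(1-\varepsilon)\nu+o(\nu)}$ for every fixed $w$, contradicting SETH. □

### Isolating the Integer Optimum

*Proof of Lemma 16.* Put $\delta'=\delta/5$. Let $R$ be the bound and $\mathcal G$ the event of Theorem 11 for $\delta'$. Put $\tau=\delta'/(n\phi(2R+1)^4)$.

**A gap in the cost.** Fix $s\in[-1,1]$. We claim that, with probability at most $2\delta'$, the integer program with right-hand sides $r_i+s$ has two distinct feasible points of cost at most $V(s)+\tau$. Such points lie in $W$. So does the minimizer $x^\circ$ of the relaxation with right-hand sides $r_i+1$.

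Fix $j$ and all random numbers except $c_{0j}$. A minimizer $x^\circ$ with sharpness at least $1/R$ stays the unique minimizer when $c_{0j}$ changes by less than $1/R$. As $c_{0j}$ ranges over $[-1,1]$, at most $2R+1$ such minimizers occur. Let $Z$ be the set of integers within distance $R$ of their $j$-th coordinates. It does not depend on $c_{0j}$, and $|Z|\le(2R+1)^2$.

For $z\in Z$, let $u(z)$ be the minimum of $f_0(x)-c_{0j}z$ over the feasible integer points with $x_j=z$. This does not depend on $c_{0j}$ either. If $\mathcal G$ holds and two points as above differ in coordinate $j$, then

$$|u(z)-u(z')+c_{0j}(z-z')|\le\tau$$

for some distinct $z,z'\in Z$. For each pair this has probability at most $2\phi\tau$. Summing over pairs and over $j$ gives at most $\delta'$. Adding the failure probability of $\mathcal G$ proves the claim.

**A margin in the constraints.** Put $s_0=\delta'/((k+1)\phi)$ and $\varepsilon=\delta's_0/(2(2nR/\tau+1))$. Then $\varepsilon\le\tau$ and $s_0+\varepsilon\le1$. Call $s$ *unstable* if $V(s+\varepsilon)<\infty$ and $V(s-\varepsilon)>V(s+\varepsilon)+\tau$.

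The function $V$ is non-increasing, and its finite values on $[-1,1]$ are attained in $W$. On $\mathcal G$ they therefore lie in an interval of length $2nR$. Hence any set of unstable points of $[-s_0,s_0]$ with pairwise distances at least $2\varepsilon$ has at most $2nR/\tau+1$ elements. The extra element accounts for a jump from $\infty$. It follows that the unstable points have measure at most $4\varepsilon(2nR/\tau+1)=2\delta's_0$.

A uniformly random $s\in[-s_0,s_0]$ is thus unstable with probability at most $2\delta'$. Shifting all $r_i$ by $s$ changes probabilities by at most $k\phi s_0/2\le\delta'$. So 0 is unstable with probability at most $3\delta'$.

Now apply the first claim with $s=\varepsilon$. Except with probability $5\delta'$, its exceptional event does not occur and 0 is not unstable. If $V(\varepsilon)<\infty$, then $V(-\varepsilon)\le V(\varepsilon)+\tau$. Let $\hat x$ attain $V(-\varepsilon)$. It is the only integer point that is feasible for the right-hand sides $r_i+\varepsilon$ and costs at most $V(\varepsilon)+\tau$. Hence $f_0(\hat x)=V(\varepsilon)$, and every other point feasible for these right-hand sides costs more than $f_0(\hat x)+\tau\ge f_0(\hat x)+\varepsilon$. □
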